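# Nonlinear Programming in Normed Linear Spaces with Only One Intrinsic Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bender's multiplier rule for set, inequality, and equality constraints involves two convex sets, both required to have nonempty intrinsic cores. It is shown that, for either one of the sets, this requirement can be replaced by a strictly weaker condition on faces, called steepness. The spaces are arbitrary normed linear spaces and the multipliers are algebraic, as in the original rule. A closed steep cone is constructed whose intrinsic core and quasi-relative interior are empty. Conversely, for every pair of convex sets with both intrinsic cores empty, the rule fails for some problem, provided that free variables may be added and the domain renormed.

**Key Words.** Multiplier rules, intrinsic core, faces, separation of convex sets, Neustadt derivative, constraint qualification.

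## 1. Introduction

Bender (Ref. 1, Theorem 5.2) derived a multiplier rule from a constraint qualification that involves the cost function. The set constraint enters through a convex set $K$ of variations, and the inequality constraint through a closed convex cone $B$. Both sets must have nonempty intrinsic cores. This is the standard hypothesis of algebraic separation theory (Refs. 2–4).

The purpose here is to weaken that hypothesis and to find the limits of such a weakening. A convex set has a nonempty intrinsic core exactly when no chain of proper faces covers it. A *steep* set may be covered by such chains, but each of them must eventually advance by finite-dimensional steps of a certain kind. Three results are obtained.

(i) The rule holds if $0\in K$, one of $K,B$ has a nonempty intrinsic core, and the other is steep (Theorem 5.1). The condition $0\in K$ is also needed in the original rule (Example 6.3).

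(ii) There are closed steep cones with empty intrinsic core (Example 6.1).

(iii) If both intrinsic cores are empty, the rule fails for some problem, once free variables may be added and the domain renormed. The same happens if one of the sets is complete and has empty intrinsic core (Theorem 5.2).

Most later substitutes for an interior point are topological. They include the quasi-relative interior (Ref. 5), the compactly epi-Lipschitzian property (Ref. 6), sequential normal compactness (Ref. 7), quasisolidity (Ref. 8), and finite codimensionality (Ref. 9). The cone of Example 6.1 has empty quasi-relative interior and none of the other four properties. Theorem 5.1 also contains the familiar variant in which an intrinsic core is required only of the linearized constraint image.

Steep sets with empty intrinsic core are necessarily incomplete. Steepness itself is not proved to be necessary, although Theorem 4.1 shows that weakened forms of its requirements are.

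## 2. Notation and Preliminary Results

All vector spaces are real, and all convex sets are nonempty. The algebraic dual of $X$ is $X'$, the null set of a map $T$ is $N(T)$, and $F^+=\{k:Fk\ge0\}$. For a convex set $C$, put
$$R_+C=\{tc:t\ge0,\ c\in C\},\qquad V(C)=\operatorname{span}(C-C)=R_+(C-C).$$
The space of finitely supported sequences is $c_{00}$, with unit vectors $e_n$.

**Definition 2.1.** A map $f$ between normed linear spaces has *Neustadt derivative* $Df(x_0)$ if, for each $k$,
$$[f(x_0+tk')-f(x_0)]/t\to Df(x_0)k\qquad\text{as }(t,k')\to(0^+,k).$$
The *local cone* $\operatorname{LC}[A;x_0]$ consists of all limits of sequences $(a_n-x_0)/t_n$ with $a_n\in A$ and $t_n\downarrow0$.

**Definition 2.2.** A *face* of a convex set $C$ is a convex subset that contains every segment of $C$ whose relative interior it meets. A subset *generates* the smallest face containing it. The *intrinsic core* $\operatorname{cr}C$ is the set of points of $C$ lying in no proper face. An *exhaustion* of $C$ is a family of proper faces, totally ordered by inclusion, whose union is $C$.

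The following facts are standard (see Refs. 3 and 4). A point $c\in C$ lies in $\operatorname{cr}C$ iff $R_+(C-c)$ is a subspace. A convex combination of points of $C$ giving positive weight to a point of $\operatorname{cr}C$ lies in $\operatorname{cr}C$. A face $\Phi$ equals $C\cap\operatorname{aff}\Phi$.

The next theorem is classical (Refs. 2 and 3).

**Theorem 2.1.** Let $C\subseteq X$ be convex, $\operatorname{cr}C\ne\varnothing$, and $x\notin\operatorname{cr}C$. Then some $\varphi\in X'$ is nonnegative and not identically zero on $C-x$.

**Theorem 2.2.** Let $C$ be a convex cone in a finite-dimensional space.

(a) If $C$ is closed and $L$ is a subspace with $C\cap L=\{0\}$, then $C+L$ is closed.

(b) If $\operatorname{int}C\neq\varnothing$ and $T$ is a linear surjection, then $T(\operatorname{int}C)=\operatorname{int}T(C)$.

(c) If $C+Rx$ is closed for every $x\in C$, including $x=0$, then $C$ is polyhedral.

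**Proof.** For (a) and (b), see Ref. 10, Theorems 9.1 and 6.6. Criteria of type (c) go back to Mirkil (Ref. 11); a proof by induction on the dimension follows.

If $C$ contains a line, factor it out. Otherwise, let $x\in C$ be nonzero. The cone $C+Rx$ contains a line and inherits the hypothesis, because $C+Rx+Ry=C+R(x+y)$ for $y\in C$. It is therefore finitely generated. Each generator is a feasible direction for $C$ at $x$, so $C$ and $C+Rx$ agree near $x$. Hence no extreme ray other than $R_+x$ passes near $x$. By compactness, $C$ has finitely many extreme rays. ∎

The first part of the next lemma belongs to the facial description of intrinsic cores developed in Ref. 4.

**Lemma 2.1.** Let $C$ be convex.

(a) $\operatorname{cr}C=\varnothing$ iff $C$ has an exhaustion.

(b) If $0\in C$ and $\operatorname{cr}C=\varnothing$, then $\operatorname{cr}(R_+C)=\varnothing$.

**Proof.** (a) An exhaustion places every point in a proper face. Conversely, let $\operatorname{cr}C=\varnothing$, and take a generating set of least cardinality $\kappa$. It is infinite, since otherwise its barycenter would generate $C$. Well-order it in type $\kappa$. The faces generated by its nonempty proper initial segments are proper. Their union is a face containing the generating set, so it is $C$.

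(b) Otherwise, choose $u\in C\cap\operatorname{cr}(R_+C)$. A face $\Phi$ of $C$ containing $u/2$ contains $C\cap Ru$. For $x\in C$, there are $t,s\ge0$ and $c\in C$ with $tu=x+sc$. Then $(x+sc)/(1+s)\in\Phi$, so $x\in\Phi$. Thus $u/2\in\operatorname{cr}C$, a contradiction. ∎

**Definition 2.3.** A convex set $C$ is *steep* if every exhaustion contains faces $\Phi_0\subsetneq\Phi_1\subsetneq\cdots$, with union $C$, that satisfy the following two requirements.

First, each $V(\Phi_n)/V(\Phi_0)$ is finite-dimensional.

Second, let $n\ge1$, and let $\psi$ be any nonzero linear functional on $V(\Phi_n)$ that is nonnegative on $\Phi_n-\Phi_0$. Then the cone
$$Q_\psi=\operatorname{cl}\,[R_+(\Phi_{n+1}-\Phi_0)+N(\psi)]$$
satisfies
$$Q_\psi\subseteq R_+(\Phi_{n+1}-\Phi_n),\tag{1}$$
$$V(\Phi_n)\not\subseteq Q_\psi.\tag{2}$$
Here $V(\Phi_0)\subseteq N(\psi)\subseteq V(\Phi_n)$, and the closure is taken in the finite-dimensional space $V(\Phi_{n+1})/V(\Phi_0)$.

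**Remark 2.1.** A set with nonempty intrinsic core has no exhaustion and is therefore steep. Steepness is invariant under translation and does not depend on a norm. Condition (2) will allow $\psi$ to be extended to the next face. Condition (1) will preserve this possibility when linear equations are imposed.

## 3. Abstract Separation Theorems

The proof in Ref. 1 rests on two properties of sets with nonempty intrinsic core: stability under linear maps and separation (Theorems 2.5 and 2.3 there). Both are now extended.

**Theorem 3.1.** Let $C$ be steep.

(a) Every linear image $T(C)$ is steep.

(b) If $C'$ is convex and $\operatorname{cr}C'\ne\varnothing$, then $C\times C'$ is steep.

**Proof.** (a) Take an exhaustion of $T(C)$. The inverse images in $C$ of its members form an exhaustion of $C$. Select $\Phi_n$ from the latter as in Definition 2.3. The faces $\Psi_n=T(\Phi_n)$ belong to the given exhaustion, increase strictly, and cover $T(C)$. Also, $V(\Psi_n)/V(\Psi_0)$ is finite-dimensional.

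Fix $n\geq1$, and put $L=N(T)\cap V(\Phi_{n+1})$. If $a\in\Phi_{n+1}$, $b\in\Phi_n$, and $Ta=Tb$, then $a\in\Phi_n$. Hence
$$L\cap R_+(\Phi_{n+1}-\Phi_n)\subseteq L\cap V(\Phi_n).\tag{3}$$

Let $\chi$ be a nonzero linear functional on $V(\Psi_n)$, nonnegative on $\Psi_n-\Psi_0$. Put $\psi=\chi T$ on $V(\Phi_n)$. The right side of (3) lies in $N(\psi)$, so (1) gives $L\cap Q_\psi\subseteq N(\psi)$. By Theorem 2.2(a), applied modulo $N(\psi)$, the cone $Q_\psi+L$ is closed. Therefore $T(Q_\psi)$ is closed modulo $V(\Psi_0)$. Since $T(N(\psi))=N(\chi)$,
$$Q_\chi\subseteq T(Q_\psi)\subseteq R_+(\Psi_{n+1}-\Psi_n).$$
This is (1) for $\chi$.

By (2), choose $v\in V(\Phi_n)\setminus Q_\psi$. If $Tv=Tq$ with $q\in Q_\psi$, then $q-v$ belongs to the left side of (3), and hence to $N(\psi)$. This would give $v\in Q_\psi$. Thus $Tv\notin Q_\chi$, which is (2) for $\chi$.

(b) A face of $C\times C'$ containing $(a,a')$ and $(b,b')$ contains their midpoint, and therefore contains $(a,b')$. So every face is a product of faces.

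Fix $c\in C$ and $c'\in\operatorname{cr}C'$. The members of an exhaustion that contain $(c,c')$ have the form $\Phi\times C'$, and these $\Phi$ form an exhaustion of $C$. Select $\Phi_n$ from it. A functional nonnegative on $(\Phi_n-\Phi_0)\times(C'-C')$ vanishes on $\{0\}\times V(C')$. Thus all sets in (1) and (2) are simply multiplied by $V(C')$. ∎

**Theorem 3.2.** Let $C\subseteq X$ be steep and $x\notin\operatorname{cr}C$. Then some $\varphi\in X'$ is nonnegative and not identically zero on $C-x$.

**Proof.** The case $x\notin\operatorname{aff}C$ is linear algebra, and the case $\operatorname{cr}C\ne\varnothing$ is Theorem 2.1. In the remaining case, take an exhaustion and retain only the members whose affine hulls contain $x$. Select $\Phi_n$ from these.

Because $\Phi_0$ is a proper face of $\Phi_1$, the cone $R_+(\Phi_1-\Phi_0)$ is not all of $V(\Phi_1)$. Finite-dimensional separation modulo $V(\Phi_0)$ gives a nonzero functional $\psi_1$ on $V(\Phi_1)$ that is nonnegative on $\Phi_1-\Phi_0$.

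It is extended one step at a time, in the manner of the M. Riesz extension theorem. Suppose that $\psi_n$ has been found. The cone $Q_{\psi_n}$ contains the half-space $\{v\in V(\Phi_n):\psi_nv\ge0\}$. By (2), it omits some $v\in V(\Phi_n)$ with $\psi_nv=-1$. Separation gives $\psi_{n+1}$ on $V(\Phi_{n+1})$, nonnegative on $Q_{\psi_n}$, with $\psi_{n+1}v=-1$. This functional vanishes on $N(\psi_n)$, so it extends $\psi_n$.

Together, the $\psi_n$ define a nonzero functional on $V(C)$ that is nonnegative on $C-\Phi_0$ and zero on $V(\Phi_0)$. Since $x\in\operatorname{aff}\Phi_0$, any linear extension to $X$ serves as $\varphi$. ∎

**Corollary 3.1.** Let $C$ be steep, and let $C'$ be convex with $\operatorname{cr}C'\ne\varnothing$ and $C\cap\operatorname{cr}C'=\varnothing$. Then some linear functional is nonnegative and not identically zero on $C-C'$.

**Proof.** By Theorem 3.1, $C-\operatorname{cr}C'$ is steep. Apply Theorem 3.2 with $x=0$, and pass to $C'$ along segments. ∎

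## 4. Converses of Theorem 3.2

In this section, $P$ is a convex cone and $E=P-P$. Write $x\le y$ if $y-x\in P$, and call a linear functional on $E$ *positive* if it is nonnegative on $P$.

The face generated by $S\subseteq P$ consists of the elements of $P$ dominated by nonnegative combinations of elements of $S$. Hence a positive functional that vanishes on a generating set of $P$ is zero. Moreover, a point $u\in P$ lies in $\operatorname{cr}P$ iff $P+Ru=E$.

**Definition 4.1.** A subspace $L\subseteq E$ is an *obstruction* for $P$ if $P+L\ne E$ and no nonzero positive functional vanishes on $L$.

**Remark 4.1.** (i) If $C$ is steep and $0\in C$, then $R_+C$ has no obstruction. To see this, apply Theorems 3.1(a) and 3.2 to the image of $C$ in $E/L$.

(ii) If $L\cap P$ lies in a proper face $\Phi$, then $P+L\ne E$. Indeed, if $p,q\in P$ and $-p\in q+L$, then $p+q\in\Phi$, so $p\in\Phi$.

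For a face $\Phi$, define
$$\Gamma(\Phi)=\{x\in E:\psi x\ge0\text{ for all positive }\psi\text{ vanishing on }\Phi\},$$
$$J(\Phi)=\Gamma(\Phi)\cap-\Gamma(\Phi).$$
Thus $P+V(\Phi)\subseteq\Gamma(\Phi)$ and $V(\Phi)\subseteq J(\Phi)$. Write $\Gamma(u)$ when $\Phi$ is generated by $u$.

**Lemma 4.1.** Let $\Phi$ be a face, let $s\in\Phi$, and let $p_0,p_1,\ldots\in P$ be linearly independent modulo $J(\Phi)$. There is a subspace $L\subseteq\operatorname{span}\{s,p_0,p_1,\ldots\}$ such that $L\cap\Gamma(\Phi)=\{0\}$ and every positive functional vanishing on $L$ vanishes at $s$.

**Proof.** Let $\Delta_N$ be the set of vectors $(\psi p_0,\ldots,\psi p_N)$, where $\psi$ is positive and vanishes on $\Phi$. By independence, this convex cone spans $R^{N+1}$. By Theorem 2.2(b), there are $c_0=1,c_1,c_2,\ldots$ such that $(c_0,\ldots,c_N)\in\operatorname{int}\Delta_N$ for all $N$. Each $c_n$ is positive. Let $L$ be spanned by
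$$l_n=p_n-c_n(p_0-ns),\qquad n\ge1.$$

A positive $\psi$ vanishing on $L$ satisfies $\psi p_0\ge n\psi s$ for all $n$, so $\psi s=0$.

If $\sum_{n\le N}t_nl_n\in\Gamma(\Phi)$, then the form $a\mapsto\sum t_n(a_n-c_na_0)$ is nonnegative on $\Delta_N$ and vanishes at an interior point. Hence all $t_n$ are zero. ∎

The next proof uses the lexicographic order, the classical source of convex sets that cannot be supported (see Ref. 3).

**Lemma 4.2.** Suppose that $\operatorname{cr}P=\varnothing$, that $P$ has a countable generating set $\{s_n\}$, and that every finite-dimensional linear section of $P$ is polyhedral. Then $P$ has an obstruction.

**Proof.** Put $u_0=0$. Given $u_{n-1}$, choose $q\in P$ with $-q\notin P+Ru_{n-1}$, and set $u_n=u_{n-1}+q+s_n$. Let $W_n=\operatorname{span}\{u_1,\ldots,u_n\}$. Then $-u_n\notin P+W_{n-1}$. Consequently, the $u_n$ are independent, and elements of $P\cap W_n$ have nonnegative $u_n$-coefficient.

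For even $n$, choose $z_n\in W_{n-1}$, equal either to zero or to a vector
$$u_{j+2}-ku_j\qquad(j\text{ odd},\ k=1,2,\ldots),$$
so that each of these vectors occurs.

Order $c_{00}$ totally by the sign of the last nonzero coordinate. A linear map $T:\bigcup W_n\to c_{00}$ is defined inductively, with $T(W_n)\subseteq\operatorname{span}\{e_1,\ldots,e_n\}$ and $T\ge0$ on $P\cap W_n$.

For odd $n$, put $Tu_n=e_n$. For even $n$, the cone $P\cap W_n$ is the convex conical hull of $P\cap W_{n-1}$ and finitely many vectors $u_n+w_i$, with $w_i\in W_{n-1}$. Choose $w$ among the $w_i$ so that $Tw$ is least, and put $Tu_n=Tz_n-Tw$. Then
$$T(u_n+w_i)\ge Tz_n\ge0,\qquad z_n\in P+N(T).$$

A positive functional vanishing on $N(T)$ is nonnegative at every $z_n$. It therefore vanishes at $u_j$ for all odd $j$, and is zero. Finally, $-u_1\notin P+N(T)$, because $T(-u_1)<0$. ∎

**Theorem 4.1.** Suppose that $\operatorname{cr}P=\varnothing$ and that $P$ has no obstruction. Then the following results hold.

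(a) $P$ has a countable generating set.

(b) Each exhaustion has a member $\Phi$ such that, for every member $\Phi'$, the image of $V(\Phi')$ in $E/J(\Phi)$ is finite-dimensional.

(c) For each member $\Phi$ of an exhaustion, there is a member $\Phi'$ with $\Gamma(\Phi)\subseteq P+J(\Phi')$.

(d) For each $v\in P$, there is $u\ge v$ with $P+Ru\ne\Gamma(u)$.

**Proof.** (a) Suppose that the least cardinality $\kappa$ of a generating set $\{s_\alpha:\alpha<\kappa\}$ is uncountable. A face $\Phi$ with fewer than $\kappa$ generators is proper. Since $V(\Phi)$ is not an obstruction, $J(\Phi)\ne E$. This remains true after adding finitely many generators, so $E/J(\Phi)$ is infinite-dimensional.

Recursively, let $\Phi_\alpha$ be generated by the $s_\beta$ with $\beta\le\alpha$ and all vectors $p_n$ used at earlier stages. There are fewer than $\kappa$ of these. Apply Lemma 4.1 to $\Phi_\alpha$ and $s_\alpha$, obtaining $L_\alpha$, and put $L=\sum L_\alpha$. No nonzero positive functional vanishes on $L$. Moreover,
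$$L_\alpha\cap\Gamma(\Phi_\alpha)=\{0\},\qquad L_\beta\subseteq V(\Phi_\alpha)\quad(\beta<\alpha).\tag{4}$$
If a finite sum of vectors $l_\alpha\in L_\alpha$ lies in $P$, then its term of highest index $\alpha$ lies in $\Gamma(\Phi_\alpha)$ and so is zero. Thus $L\cap P=\{0\}$. By Remark 4.1(ii), $L$ is an obstruction, a contradiction.

For the rest of the proof, let $s_1,s_2,\ldots$ generate $P$.

(b) Otherwise, there are increasing members $\Phi_n\ni s_n$ such that $V(\Phi_{n+1})$ has infinite-dimensional image in $E/J(\Phi_n)$. Apply Lemma 4.1 to $\Phi_n$ and $s_n$, choosing the vectors $p_j$ in $\Phi_{n+1}$. The resulting subspaces satisfy (4), so their sum is again an obstruction.

(c) Otherwise, choose members $\Phi\subseteq\Phi_1\subseteq\Phi_2\subseteq\cdots$ and vectors $y_n$ with
$$s_n\in\Phi_n,\qquad y_n\in\Gamma(\Phi)\cap V(\Phi_{n+1}),\qquad y_n\notin P+J(\Phi_n).$$
Also $-y_n\notin P+J(\Phi_n)$, since otherwise $y_n\in J(\Phi_n)$. Put
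$$L=V(\Phi)+\operatorname{span}\{y_n+s_n:n\ge1\}.$$
A positive functional vanishing on $L$ is nonnegative at each $y_n$. Hence it vanishes at each $s_n$ and is zero.

If an element of $L\cap P$ had a last nonzero coefficient $t_N$ on the vectors $y_n+s_n$, then $t_Ny_N\in P+J(\Phi_N)$, which is impossible. Thus $L\cap P\subseteq\Phi$, and $L$ is an obstruction.

(d) Suppose that $P+Ru=\Gamma(u)$ for all $u\ge v$, and put $Q=P+Rv$. For $q=p+tv$ with $p\in P$,
$$Q+Rq=P+R(p+v).$$
This cone differs from $E$ and is an intersection of half-spaces $\{\psi\ge0\}$. Hence $\operatorname{cr}Q=\varnothing$, and Theorem 2.2(c) shows that the finite-dimensional sections of $Q$ are polyhedral. The $s_n$ also generate $Q$. Lemma 4.2 gives an obstruction $L$ for $Q$, and then $L+Rv$ is an obstruction for $P$. ∎

Parts (b) and (c) are weakened forms of the dimension requirement in Definition 2.3 and of (1), respectively. Part (d) leads to the next theorem. Its proof alternates between two factors, and may be viewed as a nonterminating facial reduction in the sense of Borwein and Wolkowicz (Ref. 12).

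**Theorem 4.2.** If $P_1$ and $P_2$ are convex cones with empty intrinsic cores, then $P_1\times P_2$ has an obstruction.

**Proof.** Put $E_i=P_i-P_i$, regarded as subspaces of $E_1\times E_2$. If $L$ is an obstruction for $P_1$, then $L\times E_2$ is one for the product, and similarly for $P_2$. So it may be assumed that Theorem 4.1 applies to both factors.

Vectors $u_k,y_k$ are chosen in $E_1$ for odd $k$ and in $E_2$ for even $k$. At stage $k$, let $P_i$ be the relevant cone, and let $W$ be the span of the vectors already chosen in $E_i$. Choose $v\in P_i$ that dominates these vectors, their negatives, and the first $k$ terms of a generating sequence of $P_i$. Since $\operatorname{cr}P_i=\varnothing$, $v$ can be enlarged so that no element of $W$ dominates it. By Theorem 4.1(d), choose
$$u_k\ge v,\qquad y_k\in\Gamma(u_k)\setminus(P_i+Ru_k).$$
Define
$$L=\operatorname{span}\{u_1,\ y_1+u_2,\ y_2+u_3,\ldots\}.$$

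Let $\psi$ be positive on the product and zero on $L$. Then $\psi u_1=0$. If $\psi u_k=0$, then $\psi y_k\ge0$, which forces $\psi u_{k+1}=0$. The $u_k$ generate the product, so $\psi=0$.

Next, suppose that
$$t_0u_1+\sum_{k=1}^Nt_k(y_k+u_{k+1})\in P_1\times P_2,\qquad N\ge1,\quad t_N\ne0.$$
In the factor containing $y_N$, the terms other than $t_Ny_N$ are dominated by a multiple of $u_N$. Thus $t_Ny_N\in P_i+Ru_N$, and so $t_N<0$. In the other factor, it follows that $u_{N+1}$ is dominated by a linear combination of the earlier vectors, contrary to its choice.

Hence $L\cap(P_1\times P_2)\subseteq Ru_1$. This intersection lies in the proper face $P_1\times(P_2\cap-P_2)$, and Remark 4.1(ii) completes the proof. ∎

## 5. Equality, Inequality, and Set Constraints

For a convex set $B$, put $B^\circ=\operatorname{cr}B$ if this is nonempty, and $B^\circ=B$ otherwise.

**Theorem 5.1.** Let $X,Y,Z$ be normed linear spaces. Let
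$$f:X\to R,\qquad g:X\to Y,\qquad h:X\to Z$$
have linear Neustadt derivatives $F,G,H$ at $x_0$. Let $K\subseteq X$ and $B\subseteq Y$ be convex, with $0\in K$ and $y_0=g(x_0)\in B$. Assume that one of $K,B$ has a nonempty intrinsic core and the other is steep or, more generally, that
$$S=\{(Gk+y_0-b,\ Hk):k\in K,\ b\in B\}$$
is steep. If
$$K\cap G^{-1}[B^\circ-y_0]\cap N(H)\subseteq F^+,\tag{5}$$
then there exist $\eta\ge0$, $y'\in Y'$, and $z'\in Z'$ such that

(i) $\eta Fk+y'Gk+z'Hk\ge0$ for all $k\in K$;

(ii) $y'(b-y_0)\le0$ for all $b\in B$;

(iii) either $\eta>0$, or at least one of the inequalities in (i) and (ii) is strict.

**Proof.** Put
$$D=K\times(B-y_0),\qquad M(k,r)=(Gk-r,Hk).$$
Then $0\in S=M(D)$. By Theorem 3.1, the hypothesis on $K$ and $B$ implies that $S$ is steep.

*Case I: $0\notin\operatorname{cr}S$.* Theorem 3.2 gives $(y',z')$ nonnegative and not identically zero on $S$. Taking $r=0$ and then $k=0$ yields (i) and (ii) with $\eta=0$. They cannot all be equalities, so (iii) holds.

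*Case II: $0\in\operatorname{cr}S$.* This case is the usual Hahn–Banach argument. The set $W=R_+S$ is a subspace. It is first shown that
$$Fk\ge0\qquad\text{for all }(k,r)\in D\cap N(M).\tag{6}$$
If $B^\circ=B$, this is (5). Otherwise, take $r_0\in\operatorname{cr}B-y_0$, and write $-M(0,r_0)=tMd_1$ with $t\ge0$ and $d_1\in D$. The point
$$d_0=[(0,r_0)+td_1]/(1+t)$$
lies in $D\cap N(M)$, and its second coordinate lies in $\operatorname{cr}B-y_0$. The same is true of $(1-s)d+sd_0$ for $d\in D\cap N(M)$ and $0<s\le1$. Apply (5) and let $s\to0$ to obtain (6).

For $w\in W$, define
$$p(w)=\inf\{Fk:(k,r)\in R_+D,\ M(k,r)=w\}.$$
By (6), $p(0)=0$. If $(k',r')\in R_+D$ is mapped to $-w$, then (6) gives $p(w)\ge-Fk'$. Thus $p$ is finite and sublinear. Choose a linear functional $\ell\le p$, and extend $-\ell$ to a functional $(y',z')$ on $Y\times Z$. Then
$$Fk+y'(Gk-r)+z'Hk\ge0\qquad\text{for all }(k,r)\in D.$$
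This gives (i)–(iii) with $\eta=1$. ∎

**Remark 5.1.** If $B$ is a cone, (ii) means that $y'\le0$ on $B$ and $y'g(x_0)=0$. When both intrinsic cores are nonempty, (5) is Bender's qualification, so his Theorem 5.2 (with $0\in K$) is recovered. Conclusion (iii) implies that the multipliers are not all zero. It also excludes a triple $(0,0,z')$ in which $z'$ merely annihilates the range of $H$. As in Ref. 1, multipliers with $\eta>0$ imply (5), even with $B$ in place of $B^\circ$.

The next corollary extends Theorem 5.1 of Ref. 1.

**Corollary 5.1.** Let $f,g,h$ be as in Theorem 5.1, and let $B$ be a closed convex cone with nonempty interior. Suppose that $x_0$ minimizes $f$ on $A\cap g^{-1}(B)\cap N(h)$ and that
$$\operatorname{LC}[A;x_0]\cap N(H)\subseteq\operatorname{LC}[A\cap N(h);x_0].$$
For every steep convex set $K$ with $0\in K\subseteq\operatorname{LC}[A;x_0]$, there are multipliers satisfying (i)–(iii), with $y'$ continuous.

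**Proof.** Inclusion (4) of Ref. 1 is derived from these hypotheses without reference to $K$. It states that
$$\operatorname{LC}[A;x_0]\cap G^{-1}[\operatorname{int}B-y_0]\cap N(H)\subseteq F^+.$$
This implies (5), so Theorem 5.1 applies. By (ii), $y'$ is bounded above on a nonempty open set and is therefore continuous. ∎

The final theorem shows that the remaining intrinsic core cannot be given up for any pair of sets.

**Theorem 5.2.** Let $K\subseteq X$ and $B\subseteq Y$ be convex subsets of normed linear spaces, with $0\in K$ and $y_0\in B$. Assume either that

(a) both sets have empty intrinsic cores; or that

(b) one of them is complete and has empty intrinsic core.

Put $E=V(K)\times V(B)$ and $\widetilde K=K\times V(B)$. There are a norm on $E$ dominating the product norm, a normed linear space $Z$, and continuous affine maps $f,g,h$ on $E$, with $g(0)=y_0$, that have the following properties at $x_0=0$. Condition (5) holds for $\widetilde K$, even with $B$ in place of $B^\circ$, but no multipliers satisfy (i)–(iii) for $\widetilde K$. If $V(B)=Y$, only the zero triple satisfies (i) and (ii).

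**Proof.** Let $P=R_+K\times R_+(B-y_0)$. In case (a), Lemma 2.1(b) and Theorem 4.2 give an obstruction for $P$.

In case (b), let $C$ be the set in question, $K$ or $B-y_0$. Suppose that $R_+C$ is generated by a sequence $(s_n)$. After scaling, $s_n\in C$ and $\|s_n\|\le1$. By completeness, $s=\sum2^{-n}s_n$ and all the vectors $s-2^{-n}s_n$ belong to $C$. Then $s$ alone generates $R_+C$, contrary to Lemma 2.1(b). So Theorem 4.1(a) gives an obstruction for $R_+C$, and hence for $P$.

Let $L$ be an obstruction for $P$, and choose $v\in E\setminus(P+L)$. Let $F\in E'$ vanish on $L$ and satisfy $Fv=-1$. Put $G(k,r)=r$, and let $H$ be the quotient map onto $Z=E/(L+Rv)$. Give $Z$ any norm, and add $|Fx|+\|Hx\|$ to the product norm of $x\in E$. Take
$$f=F,\qquad g=y_0+G,\qquad h=H.$$

A point of $\widetilde K\cap G^{-1}[B-y_0]\cap N(H)$ lies in $P$ and has the form $l+tv$ with $l\in L$. Since $v\notin P+L$, necessarily $t\le0$. Thus $F$ is nonnegative at that point, which proves (5).

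Suppose that $(\eta,y',z')$ satisfies (i) and (ii). Then $\eta F+z'H$ is nonnegative on $P$ and vanishes on $L$, so it is zero. Evaluation at $v$ gives $\eta=0$. Since $H$ is onto, $z'=0$. Now (i) forces $y'=0$ on $V(B)$, and both assertions follow. ∎

**Remark 5.2.** The space $E$ need not be complete. Theorem 5.2 therefore does not conflict with multiplier rules restricted to Banach spaces. Its proof and Remark 4.1(i) also show that a complete steep set has a nonempty intrinsic core.

## 6. Examples

The first example shows that Theorem 5.1 is a strict extension. The other two concern its hypotheses.

**Example 6.1.** Fix $0<\varepsilon\le1$. Let $\Delta_m$ be the set of $a\in R_+^m$ such that
$$\sigma_j(a):=a_{j+1}-3a_j+\varepsilon\sum_{k<j}2^{-k}\sqrt{a_ka_j}\ \ge0,\qquad1\le j<m.$$
Each $\sigma_j$ is concave and positively homogeneous, so $\Delta_m$ is a closed convex cone. By induction, the inequalities imply $a_{j+1}\ge2a_j$. Every $a\in\Delta_m$ extends to $\Delta_{m+1}$ by setting $a_{m+1}=3a_m$.

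In $c_{00}$, put
$$W_m=\operatorname{span}\{e_1,\ldots,e_m\},$$
$$P_m=\{x\in W_m:\langle a,x\rangle\ge0\text{ for all }a\in\Delta_m\},\qquad P=\bigcup_mP_m.$$
Then $P\cap W_m=P_m$, and the dual cone of $P_m$ is $\Delta_m$. The cone $P$ contains every $e_m$, so it spans $c_{00}$. With the norm $\|x\|=\sum3^j|x_j|$, it has the following properties:

(i) $P$ is closed, and its intrinsic core and quasi-relative interior are empty;

(ii) $P$ is not sequentially normally compact at any point;

(iii) $P$ is steep.

*Proof of (i) and (ii).* Extending elements of $\Delta_m$ by repeated tripling produces continuous functionals that define $P$. Thus $P$ is closed. Among these functionals are
$$a^{(n)}=(0,\ldots,0,3^n,3^{n+1},\ldots),$$
with first nonzero entry in position $n$. They have norm one, and each $x\in c_{00}$ is annihilated by all but finitely many of them. So every point of $P$ is properly supported by a continuous functional, which proves (i). Moreover, at each point of $P$, a tail of $(-a^{(n)})$ is a weak*-null sequence of unit normals. This proves (ii).

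*Proof of (iii).* The following claim is the main step.

*Claim.* Let $1\le n<m$, let $\psi\in\Delta_n$ be nonzero, and let $y\in W_m$ have $y_m\ne0$. If $\langle a,y\rangle\ge0$ for every $a\in\Delta_m$ extending $\psi$, then $y+te_n$ is interior to $P_m$ in $W_m$ for large $t$.

Fix such an extension $a$. By monotonicity, $a_n>0$. Let $r\in\Delta_m$ be nonzero, with $r_n=0$ and hence $r_1=\cdots=r_n=0$. Since $a+tr$ extends $\psi$ for all $t\ge0$, we have $\langle r,y\rangle\ge0$. The choice $r=(0,\ldots,0,1)$ shows that $y_m>0$.

Suppose that $\langle r,y\rangle=0$. Then $r$ is not a multiple of $(0,\ldots,0,1)$, so $r_{m-1}>0$ and $n<m-1$. Superadditivity of the square-root terms with $k\ne n$ gives
$$\sigma_{m-1}(a+tr)\ge\varepsilon2^{-n}\left[\sqrt{a_n(a_{m-1}+tr_{m-1})}-\sqrt{a_na_{m-1}}\right]\to\infty$$
as $t\to\infty$. Subtract $\sigma_{m-1}(a+tr)$ from the last coordinate of $a+tr$. The resulting vector still lies in $\Delta_m$ and extends $\psi$. Its value at $y$ is
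$$\langle a,y\rangle-y_m\sigma_{m-1}(a+tr),$$
which is negative for large $t$. This is a contradiction.

Thus, on the compact base $\{r\in\Delta_m:r_m=1\}$, the function $\langle r,y\rangle$ is positive wherever $r_n=0$. By compactness, $\langle r,y\rangle+tr_n$ is positive on the whole base for large $t$. The claim follows.

Take $n=1$ in the claim. A face of $P$ containing $e_1$ and a point of $P_m\setminus P_{m-1}$, where $m\geq2$, must then contain $P_m$. Hence every proper face containing $e_1$ is one of the $P_m$. Every exhaustion therefore contains a strictly increasing sequence $(\Phi_j)$ of these finite-dimensional cones.

Let $\Phi_j=P_n$ and $\Phi_{j+1}=P_{n'}$, and let $\psi$ be as in Definition 2.3. Then $\psi\in\Delta_n$, and
$$Q_\psi=\operatorname{cl}[P_{n'}+N(\psi)],\qquad R_+(\Phi_{j+1}-\Phi_j)=P_{n'}+W_n.$$
Every extension of $\psi$ in $\Delta_{n'}$ is nonnegative on $Q_\psi$. In particular, $-e_n\notin Q_\psi$, which is (2).

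If $y\in Q_\psi$ has its last nonzero coordinate in position $m>n$, then the claim applies, since elements of $\Delta_m$ extend to $\Delta_{n'}$. It gives $y\in P_m+W_n$. This proves (1), so $P$ is steep. ∎

**Remark 6.1.** The cone $P$ may serve as $B$ in Theorem 5.1. Since steepness is algebraic and $K$ need not be closed, it may also serve as $K$ in $X=l_2$. For a closed convex set, the compactly epi-Lipschitzian property (Ref. 6), quasisolidity, and finite codimensionality each imply a nonempty relative interior. In $c_{00}$, the cone $P$ therefore has none of them.

**Example 6.2.** If $\varepsilon=0$ in Example 6.1, the sections $P_m$ are polyhedral. Lemma 4.2 then gives an obstruction, and the multiplier rule fails as in the proof of Theorem 5.2. The same applies to the nonnegative cone of $c_{00}$.

Now let $\widehat P$ consist of zero and all sequences $(x_1,\ldots,x_n,0,\ldots)$ with $x_1,\ldots,x_n>0$. Its proper faces are $\{0\}$ and the finite-dimensional sets $\widehat P\cap W_n$. Condition (2) holds, because a positive functional on $W_n$ can be extended by zero. However, $\widehat P$ is contained in the nonnegative cone and has the same positive functionals, so it too has an obstruction. Thus (1) cannot be deleted from Definition 2.3.

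**Example 6.3.** Let $X=R^2$, $Y=Z=R$, $B=(-\infty,0]$, $K=\{2\}\times R$, and $x_0=0$. Put
$$f(x)=-x_1,\qquad g(x)=x_1-1,\qquad h(x)=x_2.$$
Both intrinsic cores are nonempty, and the left side of (5) is empty. Conclusion (ii) forces $y'=0$, and then (i) forces $z'=0$ and $\eta=0$. So the condition $0\in K$ cannot simply be omitted. It appears in Theorem 3.1 of Ref. 1 and has to be understood in Theorem 5.2 there as well.
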